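# Limits of Antithetic Variables: Worst-Case Correlations of Complementary Permutations and Disjoint Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract** We find, up to constant factors, the weakest antithetic correlation that can occur for (a) Schur functions of a random permutation of $1,\dots,n$ paired with its complement, and (b) monotone functions of two disjoint random $k$-element subsets of an $n$-element set. The functions take values in $[0,1]$ and have variance at least a fixed $\varepsilon\in(0,1/5]$. The size of the weakest correlation has order $\log\log\log n/\log n$ in (a), for large $n$, and order $\log(1+\frac kn\log\log k)/\log k$ in (b), for large $k$ and all $n\ge 2k$.

## 1 Introduction

If two simulation runs have correlation $-r$, then averaging them removes the fraction $r$ of the variance that two independent runs would leave. Once a way of pairing runs is known to be safe for a class of functions, the next question is how much it is certain to save.

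Ross [1] proved that it is safe to pair a random permutation with its reversal or its complement when estimating the mean of a Schur function. He also proved that it is safe to use disjoint random subsets for a monotone set function. These theorems, like the later inequalities of Johnson, Leader and Long [2], give the sign of a covariance but not its size. Talagrand's inequality [3] and its successors [4, 5] bound the size on product spaces, in terms of the influences of the particular function. We know of no earlier determination of the worst case over Ross's classes.

We determine it for functions with values in $[0,1]$ and variance at least a fixed $\varepsilon\in(0,1/5]$, which we call *admissible*. Some such restriction is needed, since the indicator of an event of probability $\theta$ has correlation at least $-\theta/(1-\theta)$ under any pairing. Section 2 treats the analogous problem for Brownian motion. Section 3 transfers the result to permutations. For equally spaced values and large $n$, the complement guarantees a saving of exact order $\log\log\log n/\log n$, whereas the reversal can save as little as $1/(n-1)$. Section 4 shows that two disjoint $k$-element subsets guarantee a saving of exact order
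$$\frac{\log\left(1+\frac kn\log\log k\right)}{\log k}$$
for large $k$ and all $n\ge 2k$. In each case the order is attained by the event that a partial sum crosses a square-root boundary, of the kind studied by Darling and Erdős [6].

Throughout, functions are Borel, and increasing means nondecreasing in each coordinate. The positive constants $c,C$ may change from line to line. They, and the meaning of "large", depend only on $\varepsilon$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use freely Harris's inequality, that increasing functions of independent variables have nonnegative covariance.

## 2 Monotone Functions of Brownian Motion

Let $X$ be the vector of values of a standard Brownian motion at finitely many distinct times in $[1,e^L]$. Suppose a run using $X$ is paired with one using
$$X'=-\rho X+\sqrt{1-\rho^2}\,X^*,\tag{1}$$
where $X^*$ is an independent copy of $X$.

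**Theorem 1.** If $L$ is large, $L^{-4}\le\rho\le1$, and $f$ is increasing and admissible, then
$$-\mathrm{Cov}(f(X),f(X'))\ge c\,\frac{\log(1+\rho\log L)}{L}.$$

The proof needs two known facts and a lemma.

**Fact 1** (Gaussian comparison; see [7]). Let $(X,X')$ be centered and jointly normal, with fixed nondegenerate laws for $X$ and for $X'$. If $f,g$ are bounded and increasing, then raising the entries $\mathrm{Cov}(X_s,X'_t)$ cannot decrease $E[f(X)g(X')]$.

When the two laws agree, applying this to the indicators of $\{f>z\}$ and integrating over $z$ shows that raising these entries cannot increase $E|f(X)-f(X')|$.

**Fact 2** (Keller, Mossel and Sen [4, Theorems 2.1 and 2.2], building on [3, 8]). Let $Z,Z^*$ be independent standard normal vectors, let $f$ be increasing with values in $[0,1]$, and put $W=\sum_i(E[Z_if(Z)])^2\le 1$. Then, for $0<\theta<\pi/2$,
$$-\mathrm{Cov}(f(Z),f(-Z))\ge cW/\log(e/W),\tag{2}$$
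$$\mathrm{Cov}(f(Z),f(Z\cos\theta+Z^*\sin\theta))\le CW^{c\sin^2\theta}.\tag{3}$$

These are stated in [4] for smooth $f$, with $E[\partial_if]=E[Z_if]$. Gaussian smoothing gives the general case.

The lemma concerns the pairing for partially monotone functions in [1, Theorem 1]. Its induction follows the plan of [3], with martingale differences in place of Fourier coefficients.

**Lemma 1.** Let $U,U^*$ be uniform on $(0,1)^r$, let $Y,Y^*$ be identically distributed, and let all four be independent. If $f(u,y)\in[0,1]$ is increasing in $u$, then
$$-\mathrm{Cov}(f(U,Y),f(\mathbf 1-U,Y^*))\ge\frac{(E|f(U,Y)-f(U^*,Y)|)^2}{32r}.$$

**Proof of Lemma 1.** If $F,G$ are bounded increasing functions of one uniform variable, conditioning on whether it exceeds $1/2$ gives
$$\mathrm{Cov}(F,G)\ge E|F-F(1/2)|\;E|G-G(1/2)|.\tag{4}$$

Call $\Psi=(\psi_1,\dots,\psi_r)$ a *test* if each $\psi_i$ depends only on $u_1,\dots,u_i$ and integrates to zero in $u_i$, and $\sum\psi_i^2\le1$ everywhere. We claim that for bounded increasing functions $g,h$ of $U$ and tests $\Psi,\Psi'$,
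$$\mathrm{Cov}(g,h)\ge\tfrac12\langle E[g\Psi],E[h\Psi']\rangle.\tag{5}$$
Use induction on $r$, the case $r=0$ being trivial. Let $F(x),G(x)$ be the means of $g,h$ given $U_r=x$. Let $A(x),B(x)$ be the corresponding conditional means of $(g\psi_i)_{i<r}$ and $(h\psi'_i)_{i<r}$. For $x>x'$, monotonicity and $|\Psi|\le1$ give $|A(x)-A(x')|\le F(x)-F(x')$, and likewise for $B$ and $G$. Writing covariances in terms of two independent copies of $U_r$, we obtain
$$E\langle A,B\rangle-\langle EA,EB\rangle\ge-\mathrm{Cov}(F,G).$$
The conditional covariance formula and the induction hypothesis therefore give
$$\mathrm{Cov}(g,h)\ge\tfrac12E\langle A,B\rangle+\mathrm{Cov}(F,G)\ge\tfrac12\langle EA,EB\rangle+\tfrac12\mathrm{Cov}(F,G).$$
Subtracting from $g$ its value at $u_r=1/2$ does not change $E[g\psi_r]$, so $|E[g\psi_r]|\le E|F-F(1/2)|$. The same holds for $h$, and (5) follows from (4).

Next let $g$ be an indicator, with martingale differences $\Delta_i=E[g|U_1,\dots,U_i]-E[g|U_1,\dots,U_{i-1}]$. Then
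$$\psi_i=2^{-1/2}\Delta_i\,1\Big\{\sum_{j<i}\Delta_j^2\le1\Big\}$$
defines a test. The running sum of squares exceeds 1 with probability at most $\mathrm{Var}(g)$. When it first does so, the remaining conditional variance is at most $1/4$. Hence
$$\sum_iE[g\psi_i]\ge2^{-1/2}\cdot\tfrac34\mathrm{Var}(g)\ge\tfrac12\mathrm{Var}(g).$$

Let $\alpha(z,y)$ be the vector $E[g\Psi]$ so obtained from $g=1\{f(\cdot,y)>z\}$, and let $\alpha=\int_0^1E[\alpha(z,Y)]\,dz$. The last display gives $\sum_i\alpha_i\ge\frac14E|f(U,Y)-f(U^*,Y)|$. The increasing function $-g(\mathbf 1-u)$, with the test $-\Psi(\mathbf 1-u)$, yields the same vector $\alpha(z,y)$. Apply (5) to a level indicator of $f(\cdot,Y)$ and such a reflected level indicator of $f(\cdot,Y^*)$, and average over both levels and over $Y,Y^*$. This bounds the left side of the lemma below by $\frac12|\alpha|^2\ge(\sum_i\alpha_i)^2/(2r)$. QED

**Proof of Theorem 1.** Let $\gamma=-\mathrm{Cov}(f(X),f(X'))$. We may assume $\gamma\le\rho(\log L)/L$. We first show that a small perturbation of the path is then likely to change $f$.

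Regard $f$ as an increasing function of the standardized increments $Z$, and define $W$ as in Fact 2. Applying (2) to $E[f(\sqrt\rho Z+\sqrt{1-\rho}Z^*)|Z]$ gives $\gamma\ge c\rho W/\log(e/\rho W)$. As $\rho\ge L^{-4}$, this forces $W\le L^{-1/2}$. Put
$$D(\theta)=E|f(X)-f(X\cos\theta+X^*\sin\theta)|.$$
For a suitable $\theta_0=C/\sqrt{\log L}$, the covariance in (3) is at most $\varepsilon/2$. The mean squared difference is then at least $\varepsilon$, so $D(\theta_0)\ge\varepsilon$. By Fact 1, $D$ is increasing on $[0,\pi]$. As in [9], rotation invariance and the triangle inequality give $D(m\theta)\le mD(\theta)$ for positive integers $m$. Consequently,
$$D(\theta)\ge c\min(1,\theta\sqrt{\log L}),\qquad 0\le\theta\le\pi.\tag{6}$$

We now produce such a perturbation from few variables. Let $K=\max(2,\rho\log L)$ and $r=1+\lfloor L/\log K\rfloor$. Let $\bar X$ be the conditional mean of $X$ given the Brownian motion at times $1,K,\dots,K^{r-1}$. Thus $\bar X_t$ is the sum of the $r$ grid increments, each weighted by the fraction of its interval that precedes $t$. It follows that
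$$\min(s,t)/K\le\mathrm{Cov}(\bar X_s,\bar X_t)\le\min(s,t).\tag{7}$$
Generate the grid increments by inversion from a uniform $U\in(0,1)^r$. Then $\bar X$ is increasing in $U$, and replacing $U$ by $\mathbf 1-U$ changes its sign.

The vector $X$ has the law of $\sqrt\rho\,\bar X+Y$ for a suitable independent normal vector $Y$. Apply Lemma 1 to $f(\sqrt\rho\,\bar X+Y)$. By (7), the two paths on the left side of the lemma have cross-covariances at least $-\rho\min(s,t)$. Fact 1 shows that this side is at most $\gamma$. The two paths on the right side have cross-covariances at most
$$(1-\rho/K)\min(s,t)\le\cos(\sqrt{\rho/K})\min(s,t).$$
Using Fact 1 again, and then (6),
$$\gamma\ge\frac{D(\sqrt{\rho/K})^2}{32r}\ge c\min\Big(1,\frac{\rho\log L}{K}\Big)\frac{\log K}{L}\ge c\,\frac{\log(1+\rho\log L)}L.\qquad\text{QED}$$

The next lemma, applied at times $1,2,4,\dots$, shows that Theorem 1 has the right order. Call $T_1,\dots,T_\ell$ *critical* if $0.45/\ell\le1-\Phi(T_i)\le0.5/\ell$ for each $i$.

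**Lemma 2.** Let $X=(X_1,\dots,X_\ell)$ be nondegenerate normal with standard marginals and $0\le\mathrm{Cov}(X_i,X_j)\le2^{-|i-j|/2}$. Define $X'$ by (1), with $0<\rho\le1$. Let $f$ indicate that $X_i>T_i$ for some $i$, where the $T_i$ are critical. For large $\ell$, we have $0.34\le E[f]\le0.5$ and
$$-\mathrm{Cov}(f(X),f(X'))\le C\log(1+\rho\log\ell)/\ell.$$

**Proof of Lemma 2.** For two standard normals with correlation $r$, the indicators that they exceed $x,y>0$ have covariance $\int_0^r\phi_s(x,y)\,ds$, where $\phi_s$ is the bivariate density with correlation $s$. From the formula for this density,
$$\phi_s(x,y)\le C(\phi(x)\phi(y))^{0.58}\quad(0\le s\le2^{-1/2}),\qquad \phi_s(x,y)\le\frac{\phi(x)\phi(y)}{\sqrt{1-s^2}}\quad(-1<s\le0).$$
Also $\phi(T_i)\le C\sqrt{\log\ell}/\ell$.

Let $\nu(X)$ count the exceedances. By the first bound, the covariances between distinct exceedance indicators sum to at most $C\ell(\ell^{-2}\log\ell)^{0.58}\to0$. Bonferroni's inequalities give $E\nu-(E\nu)^2/2-o(1)\le E[f]\le E\nu$, proving the first assertion.

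Both $f$ and $\nu-f$ are increasing. Expanding $\nu=f+(\nu-f)$ and using Fact 1, a device due to Newman [10], gives
$$-\mathrm{Cov}(f(X),f(X'))\le-\mathrm{Cov}(\nu(X),\nu(X')).$$
The $(i,j)$ term on the right is at most the product of the two exceedance probabilities. By the second density bound it is also at most $C\rho\,2^{-|i-j|/2}\ell^{-2}\log\ell$. The total is at most
$$\frac C\ell\sum_{d\ge0}\min(1,2^{-d/2}\rho\log\ell)\le\frac{C\log(1+\rho\log\ell)}\ell.\qquad\text{QED}$$

## 3 Random Permutations

Let $v_1\le\dots\le v_n$ be given, not all equal, and let $I_1,\dots,I_n$ be a uniform random permutation of $1,\dots,n$. Ross pairs $\mathbf V=(v_{I_1},\dots,v_{I_n})$ with its reversal $\mathbf V_1$ or with its complement
$$\mathbf V_2=(v_{n+1-I_1},\dots,v_{n+1-I_n}).$$
As in [1], $h$ is *Schur convex* if $h(\mathbf x)\ge h(\mathbf y)$ whenever each initial partial sum of $\mathbf x$ is at least that of $\mathbf y$. The entries are not sorted first. For Schur concave $h$, apply what follows to $1-h$.

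Shifting and rescaling the values, we assume $\sum v_i=0$ and $v_n-v_1=1$. Put $q(u)=v_{\lceil nu\rceil}$ and, for uniform $U$,
$$\sigma^2=\mathrm{Var}(q(U)),\qquad\rho=-\mathrm{Corr}(q(U),q(1-U)).$$
By (4), $\rho\sigma^2\ge(E|q(U)-q(1/2)|)^2\ge\sigma^4$. Thus $\sigma^2\le\rho\le1$.

Let $S,S'\in\mathbb R^{n-1}$ be the partial sums of $\mathbf V,\mathbf V_2$. Put $\ell=\lfloor(\log n)/10\rfloor$ and $\beta(t)=\sigma\sqrt{t(n-t)/n}$. A *crossing indicator* is a function
$$h=1\{S_{t_i}>T_i\,\beta(t_i)\text{ for some }i\le\ell\},$$
where the $T_i$ are critical and the integers $t_i\in[\sqrt n,n/2]$ satisfy $t_{i+1}\ge2t_i$. For example, one may take $t_i=3^i\lceil\sqrt n\rceil$. Crossing indicators are Schur convex.

**Theorem 2.** Suppose $n$ is large and $\sigma^2\ge(\log n)^{-3}$.

(a) Every admissible Schur convex $h$ satisfies
$$-\mathrm{Cov}(h(\mathbf V),h(\mathbf V_2))\ge c\,\frac{\log(1+\sigma^2\log\log n)}{\log n}.$$

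(b) Every crossing indicator $h$ has mean in $[1/3,2/3]$, and so is admissible, and it satisfies
$$-\mathrm{Cov}(h(\mathbf V),h(\mathbf V_2))\le C\,\frac{\log(1+\rho\log\log n)}{\log n}.$$

Equally spaced values have $\sigma^2\ge1/12$. For them both bounds have order $\log\log\log n/\log n$.

A Schur function may depend on the exact values of the first few steps, so we approximate only the inner part of the path by a normal one. Put $L=\log n$, $a=\lceil L^{1000}\rceil$ and $N=n-2a$. Call the first $a$ and last $a$ positions *outer*, and the others *inner*. Let $\lambda_t$ be $(t-a)/N$ truncated to $[0,1]$, and associate with steps $\xi_1,\dots,\xi_n$ the path
$$\sum_{j\le t}\xi_j-\lambda_t\sum_{j\le n}\xi_j,\qquad1\le t<n.\tag{8}$$
This path is increasing in the first $a$ steps and decreasing in the last $a$. The steps $\mathbf V$ give $S$.

Let $U_1,\dots,U_n$ be independent uniforms, and let $Q,Q'$ be the paths with steps $q(U_j)$ and $q(1-U_j)$. Obtain $P,P'$ by replacing the inner pairs $(q(U_j),q(1-U_j))$ by independent centered normal pairs with the same covariance matrix. The normal steps contribute bridges $M,M'$, which vanish unless $a<t<n-a$ and are related as in (1).

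We shall also *tilt* a group of $m$ outer steps by $\pm y$, where $0<y\le\sigma\sqrt m$. With $\kappa=y/(\sigma\sqrt m)$, reweight the law of $q(U)$ in proportion to $e^{\pm\kappa x}$, and replace each step of the group by the $U_j$-quantile of the new law. Tilting has two properties.

(i) Every step moves weakly in the direction of the tilt. Their sum moves by at least $c_0y\sigma\sqrt m$, with $c_0=1/(2e)$, except with probability at most $\exp(-cy\sigma\sqrt m)$.

(ii) The likelihood ratio $\Lambda$ of the tilted steps satisfies $E[\Lambda^2]\le e^{Cy^2}$.

Indeed, all laws reweighted with a parameter in $[-1,1]$ have variance at least $\sigma^2/e$. So the moves are independent, lie in $[0,1]$, and have mean at least $\kappa\sigma^2/e$, and Chernoff's bound gives (i). For (ii), use $E[e^{\pm\kappa q(U)}]\ge1$ and $E[e^{\pm2\kappa q(U)}]\le1+C\kappa^2\sigma^2$.

In the next two lemmas the hypotheses of Theorem 2 hold, and $H:\mathbb R^{n-1}\to[0,1]$ is increasing. The first is a weighted approximation in the spirit of Einmahl and Mason [11], and uses Hájek's idea of coupling through ranks [12]. It also uses the following.

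**Fact 3** (Yurinskii's coupling [13, Chapter 10]). If $m\le x^3/2$, a sum of at most $m$ independent centered vectors in $\mathbb R^2$, each of length at most 2, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $x$ with probability at most $C(m/x^3)\log(x^3/m)$.

**Lemma 3.** The pairs $(S,S')$ and $(P,P')$ can be coupled so that
$$E|H(S)-H(P)|+E|H(S')-H(P')|\le L^{-5}.$$

**Proof of Lemma 3.** Write $\tau=\min(t,n-t)$. Let $\omega_t=\tau^{0.48}$ for $a<t<n-a$, and $\omega_t=0$ otherwise.

*From $S$ to $Q$.* Set $I_j=\lceil nU_j\rceil$ at outer positions. Give the remaining labels to the inner positions in the order of their $U_j$. If two outer labels coincide, which has probability at most $2a^2/n$, use an independent uniform permutation instead. The result is uniform. Off this exceptional event, replacing every $U_j$ by $1-U_j$ produces the complement.

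Off the same event, put $e_j=v_{I_j}-q(U_j)$. The two inner sequences are similarly ordered, so $\sum|e_j|$ is the integral over $x$ of the absolute difference between their numbers of terms at most $x$. The first count is within $2a$ of $N\Pr(q(U)\le x)$, and the second is binomial with this mean. Hence the expectation of $\sum e_j^2\le\sum|e_j|$ is at most $2a+\sqrt n\le2\sqrt n$.

Condition on the outer $U_j$ and the unordered set of inner ones. Then $S_{a+s}-Q_{a+s}$ is a centered sum of $s$ of the $e_j$, sampled without replacement, and dividing it by $N-s$ gives a martingale. For $m\le N/2$, Doob's inequality shows that
$$\max_{s\le m}|S_{a+s}-Q_{a+s}|>(m/2)^{0.48}$$
has conditional probability at most $Cm^{0.04}\sum e_j^2/N$. Sum over dyadic ranges from both ends. Since $S_t=Q_t$ when $\tau\le a$, we get $|S-Q|\le\omega$ except with probability $n^{-0.4}$. The same holds for $S',Q'$.

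*From $Q$ to $P$.* Cut the inner positions in the left half at the tenth powers, and treat the right half symmetrically. The piece within $(i^{10},(i+1)^{10}]$ has length at most $Ci^9$. Couple its pair of sums with a normal pair by Fact 3, taking $x=i^{3.5}$, and then draw the normal steps given their sum. Do this independently for the different pieces.

For each piece the coupling error exceeds $x$ with probability at most $Ci^{-1.5}\log i$. All partial sums within the piece, discrete or normal, have size at most $i^{4.6}$, except with probability $C\exp(-ci^{0.2})$. Since $i\ge\lfloor a^{0.1}\rfloor$, these exceptional probabilities total at most $Ca^{-0.04}$.

Otherwise, partial sums counted from the nearer end differ by at most $C\tau^{0.46}$, and the totals differ by at most $Cn^{0.46}$. For $t\le n/2$ we have $\lambda_t\le t/n$. By (8) and symmetry, $|Q-P|\le\omega$ and $|Q'-P'|\le\omega$.

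*Absorbing the error.* Write $\omega=\omega^{(1)}+\omega^{(2)}$, where $\omega^{(1)}_t=a^{0.48}1\{\tau>a\}$. Adding $2\omega^{(2)}$ to $P$ amounts to shifting the normal steps by the increments of $2\omega^{(2)}$, whose squares sum to at most $Ca^{-0.04}$. This changes their law by at most $Ca^{-0.02}/\sigma$ in total variation.

Now tilt the first $a$ steps by $y=a^{-0.01}$ and the last $a$ by $-y$. By (ii), this costs at most $Cy$ in total variation. By (i), it raises $P$ by at least $2\omega^{(1)}$, except with probability $2\exp(-c\sigma a^{0.49})$. The opposite shifts and tilts work in the same way, so
$$E[H(P+2\omega)-H(P-2\omega)]\le Ca^{-0.01}/\sigma\le CL^{-8}.$$
When $|S-P|\le2\omega$, both $H(S)$ and $H(P)$ lie between $H(P-2\omega)$ and $H(P+2\omega)$. The primed paths are handled identically. QED

**Lemma 4.** If $-\mathrm{Cov}(H(P),H(P'))\le\sigma^2L^{-3/4}$, then $E[\mathrm{Var}(H(P)|M)]\le CL^{-c}$.

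**Proof of Lemma 4.** Write $G=H(P)$. Put $Z_j=\Phi^{-1}(U_j)$ for $j\le a$ and $Z_j=-\Phi^{-1}(U_j)$ for $j>n-a$, so that $G$ is increasing in each $Z_j$. Given these variables, $H(P)$ and $H(P')$ have nonpositive covariance, by Fact 1. Applying (2) to $E[G|Z]$ and using $\sigma^2\ge L^{-3}$, we conclude that
$$\sum_j(E[Z_jG])^2\le\sigma^2L^{-1/2}.$$

Let $d_j$ be the mean absolute change in $G$ when outer step $j$ is independently resampled. Then $d_j\le CE[Z_jG]$. To see this, fix the other variables and write $G$ as a mixture of indicators $1\{Z_j>z\}$, for which the claim reads $2\Phi(z)(1-\Phi(z))\le C\phi(z)$. Also $\mathrm{Cov}(G,q(U_j))\le d_j$. Thus, for $m\le a$,
$$\mathrm{Cov}(G,P_m)\le\sum_{j\le m}d_j\le C\sigma\sqrt m\,L^{-1/4}.\tag{9}$$

Let $y=\eta\sqrt{\log L}$ for a small constant $\eta$, and let $m_0=\lceil y^2/\sigma^2\rceil<a$. By (9), resampling the first $m_0$ steps causes a mean absolute change of at most $CyL^{-1/4}$.

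For $m_0\le m<a$, let $G^\pm$ be the value of $G$ after the first $m$ steps are tilted by $\pm y$. Then $E[G^\pm]-E[G]=\mathrm{Cov}(G,\Lambda)$. The truncation $\Lambda_0=\min(\Lambda,L^{1/8})$ is a function of $P_m$ with Lipschitz constant $\kappa L^{1/8}$. So $\kappa L^{1/8}P_m+\Lambda_0$ and $\kappa L^{1/8}P_m-\Lambda_0$ are both increasing. Harris's inequality and (9) give
$$|\mathrm{Cov}(G,\Lambda_0)|\le\kappa L^{1/8}\,\mathrm{Cov}(G,P_m)\le CyL^{-1/8}.$$
By (ii), $|\mathrm{Cov}(G,\Lambda-\Lambda_0)|\le E[\Lambda-\Lambda_0]\le L^{C\eta^2-1/8}$. For small $\eta$, it follows that $E[G^+-G^-]\le CL^{-1/10}$.

Now resample the steps in the block $(m,\min(2m,a)]$. By Bernstein's maximal inequality and $y\le\sigma\sqrt m$, all partial sums of the changes have size at most $c_0y\sigma\sqrt m$, except with probability $2e^{-cy^2}$. The path then moves by at most
$$c_0y\sigma\sqrt m\,(1-\lambda_t)1\{t>m\}.$$
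By (i), each of the two tilts moves it at least this far, except with probability $e^{-cy^2}$. When none of these exceptions occurs, both $G$ and its resampled value lie between $G^-$ and $G^+$. The mean absolute change is therefore at most $CL^{-c}$.

The first $m_0$ steps and $O(\log L)$ such blocks cover the first $a$ positions. The last $a$ are treated symmetrically. By the triangle inequality, resampling all outer steps causes a mean absolute change of at most $CL^{-c}$, and this bounds $E[\mathrm{Var}(G|M)]$. QED

**Proof of Theorem 2.** Both rates in the theorem are at least $L^{-4}$, so errors of order $L^{-5}$ can be ignored.

(a) Let $H(x)$ be the largest value of $h$ among arrangements whose partial sums are coordinatewise at most $x$, or 0 if there is none. Then $H$ is increasing, $H(S)=h(\mathbf V)$, and $H(S')=h(\mathbf V_2)$. By Lemma 3, it suffices to bound $\gamma=-\mathrm{Cov}(H(P),H(P'))$ from below.

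If $\gamma>\sigma^2L^{-3/4}$, we are done. Otherwise Lemmas 3 and 4 show that the increasing function $f(M)=E[H(P)|M]$ has variance at least $\varepsilon/2$. Given $M,M'$, the variables $H(P)$ and $H(P')$ are oppositely monotone in each outer $U_j$. Harris's inequality and the conditional covariance formula give
$$\gamma\ge-\mathrm{Cov}(f(M),f(M')).$$
After each coordinate is multiplied by a positive constant, $(M_{a+s})_{0<s<N}$ is Brownian motion at the times $Ns/(N-s)\in[1,e^{2L}]$. Theorem 1, with $2L$ and $\varepsilon/2$, gives $\gamma\ge c\log(1+\rho\log L)/L$. Since $\rho\ge\sigma^2$, this proves (a).

(b) Let $H$ be the defining indicator, regarded as a function of an arbitrary path. Let $X_i$ be $M_{t_i}$ divided by its standard deviation. For $i<j$, the correlation of $X_i$ and $X_j$ lies between 0 and $\sqrt{t_i/t_j}$, so Lemma 2 applies.

We have $|P_t-M_t|\le a$, and the standard deviation of $M_{t_i}$ is $\beta(t_i)(1+O(a/\sqrt n))$, where $\beta(t_i)\ge\sigma n^{1/4}/2$. Therefore $H(P)$ equals the indicator $f(X)$ of Lemma 2 unless some $X_i$ is within $n^{-1/5}$ of $T_i$. This has probability at most $\ell n^{-1/5}$, and the same holds for $P'$. Lemmas 2 and 3 now give (b). QED

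**Remarks:**

(a) The reversal has no comparable guarantee. For distinct values and even $n$, the indicator that $I_1>n/2$ is Schur convex with variance $1/4$. Its correlation under reversal is $-1/(n-1)$.

(b) The guarantee for the complement must depend on the values. Take $v_i=2^i$ before normalization, with $n$ even. The indicator that $v_n$ lies in the first half is then Schur convex, and its correlation under complementation is $-1/(n-1)$.

## 4 Random Subsets

Let $(R_1,R_2)$ be a uniformly chosen pair of disjoint $k$-element subsets of $\{1,\dots,n\}$. Following [1], a function $g$ of such a subset is *increasing* if replacing an element by a larger one never lowers it. Decreasing functions are covered by passing to $1-g$. Write
$$\gamma(g)=-\mathrm{Cov}(g(R_1),g(R_2)),\qquad\delta(n,k)=\frac{\log\left(1+\frac kn\log\log k\right)}{\log k}.$$
Theorem 3 of [1] says that $\gamma(g)\ge0$ for increasing $g$.

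**Theorem 3.** Let $k$ be large and $n\ge2k$. Every admissible increasing $g$ satisfies $\gamma(g)\ge c\,\delta(n,k)$. Some increasing indicator $g$, with variance at least $1/5$, satisfies $\gamma(g)\le C\,\delta(n,k)$.

**Proof:** Put $p=k/n$, $n_0=\lceil k\log^2k\rceil$ and $p_0=k/n_0$.

Suppose first that $n\le n_0$. Encode a subset by its indicator vector, listing the elements from largest to smallest. One such vector has all partial sums at least those of another exactly when its set is reached from the other by raising elements one at a time. So increasing set functions are exactly the Schur convex functions for the values consisting of $n-k$ zeros and $k$ ones. The ones of $\mathbf V$ occupy the positions with $I_j>n-k$, and those of $\mathbf V_2$ occupy the positions with $I_j\le k$. Thus $(\mathbf V,\mathbf V_2)$ encodes $(R_1,R_2)$. Here $\sigma^2=p(1-p)\ge(\log n)^{-3}$ and $\rho=p/(1-p)$. Both have order $p$, and $\log n\sim\log k$, so Theorem 2 gives both assertions.

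Now suppose $n>n_0$, so that $\delta(n,k)$ has order $p\log\log k/\log k$. Generate $R_1,R_2$ inside a uniform $n_0$-element set $Y$, and let $g_Y$ be the restriction of $g$ to subsets of $Y$. We claim that, for every $g$ with values in $[0,1]$,
$$\frac{\gamma(g)}p=\frac{E[\gamma(g_Y)]}{p_0}+O(p_0),\qquad\mathrm{Var}(E[g(R_1)|Y])\le p_0.\tag{10}$$

Use the standard orthogonal decomposition $g=E[g]+g_1+\dots+g_k$ (see [14]). Here $g_j$ is a linear combination of products $\chi=\prod_{i=1}^j(x_{b_i}-x_{b_i'})$, where $x$ is the indicator vector and the $2j$ indices are distinct. Write $w_j=E[g_j^2]$, and let $(m)_j$ denote the falling factorial. If $A$ is a uniform $m$-element subset of $B$, then
$$E[\chi(A)]=\frac{(m)_j}{(|B|)_j}\chi(B),\qquad\chi(B^c)=(-1)^j\chi(B).$$
The first identity holds because both sides vanish unless $B$ contains exactly one index of each pair. In that case $\chi(A)$ equals $\chi(B)$ if $A$ contains those $j$ indices, and 0 otherwise. Applying these identities to $R_2\subset R_1^c$, to $R_1\subset Y$, and to $Y^c\subset R_1^c$ gives
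$$\gamma(g)=\sum_j(-1)^{j+1}\frac{(k)_j}{(n-k)_j}w_j=\frac{p\,w_1}{1-p}+O(p^2),$$
$$\mathrm{Var}(E[g(R_1)|Y])=\sum_j\frac{(k)_j(n-n_0)_j}{(n_0)_j(n-k)_j}w_j=\frac{(p_0-p)w_1}{1-p}+O(p_0^2).$$
The $j$th coefficient in the second sum is at most $p_0^j$. By the conditional covariance formula, the two left sides add up to $E[\gamma(g_Y)]$. This proves (10).

For the lower bound, (10) gives $E[\mathrm{Var}(g_Y)]\ge\varepsilon-p_0$. As variances are at most $1/4$, we have $\mathrm{Var}(g_Y)\ge\varepsilon/2$ with probability at least $\varepsilon$. Use the case $n=n_0$ on this event, and $\gamma(g_Y)\ge0$ otherwise. This gives $E[\gamma(g_Y)]/p_0\ge c\log\log k/\log k$. Since $p_0\le(\log k)^{-2}$, the lower bound follows from (10).

For the example, take $\ell$, $\beta$ and $t_i=3^i\lceil\sqrt{n_0}\rceil$ as in Section 3, for $k$ ones among $n_0$ values. Choose $T$ with $1-\Phi(T)=0.475/\ell$. Let $J_i$ consist of the $\lfloor t_in/n_0\rfloor$ largest elements of $\{1,\dots,n\}$, and define the increasing function
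$$g(R)=1\{|R\cap J_i|>p_0t_i+T\beta(t_i)\text{ for some }i\le\ell\}.$$
The hypergeometric variable $t_i^*=|Y\cap J_i|$ has mean within 1 of $t_i$. By Chernoff's bound, $|t_i^*-t_i|\le\sqrt{t_i\log k}$ for all $i$, except with probability $Ck^{-c}$. On this event the times $t_i^*$ lie in $[\sqrt{n_0},n_0/2]$ and at least double at each step. At these times $g_Y$ uses the thresholds
$$T_i=\frac{T\beta(t_i)+p_0(t_i-t_i^*)}{\beta(t_i^*)}=T+O\big((\log k)^{-1/2}\big).$$
They are critical, because $T=O(\sqrt{\log\log k})$. Hence $g_Y$ is a crossing indicator. Theorem 2(b) gives $0.3\le E[g]\le0.7$ and
$$E[\gamma(g_Y)]\le Cp_0\frac{\log\log k}{\log k}+Ck^{-c}.$$
Thus $\mathrm{Var}(g)\ge1/5$, and (10) gives the upper bound. QED

**Remarks:**

(a) Suppose $n=mk$ with $m\ge2$, and all $m$ blocks of a random partition are used, as proposed in [1]. Compared with $m$ independent runs, the fraction of variance saved is $(m-1)\gamma(g)/\mathrm{Var}(g)$. For large $k$, its minimum over admissible increasing $g$ therefore has order
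$$\frac{m\log(1+m^{-1}\log\log k)}{\log k}.$$
This is $\log\log\log k/\log k$ for two blocks. It reaches order $\log\log k/\log k$ when $m$ is about $\log\log k$, and more blocks do not improve the order.

(b) These results identify asymptotic orders for the stated pairings. The constants have not been optimized, and the proofs require very large $n$ and $k$.
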